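# Oracle Inequalities for Star-Shaped Adaptive Neighborhoods in Exponential Families

Claude

*Autonomous unpublished manuscript*

***Abstract*—We extend the oracle inequality of Katkovnik and Spokoiny from nested windows to star-shaped neighborhoods, using a new estimate. The data come from a one-parameter exponential family with a compact parameter interval and lie in $M\le n$ sectors of $n$ points each. The estimate tolerates an arbitrary signal in a prescribed fraction of the sectors, bounded away from one half. We bound power moments of the Kullback–Leibler loss and give the payment for adaptation up to constants. For homogeneity lengths between $\log(eM)$ and a constant times $n/M^2$, no estimate with the same tolerance improves the order of the risk. The payment takes one form for Bernoulli data and another, which can be much smaller, for all other families.**

***Index Terms*—Anisotropic imaging, exponential family, fitted local likelihood (FLL), intersection of confidence intervals (ICI), lower bounds, oracle inequality.**

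## I. Introduction

A pointwise adaptive smoother looks for a large window on which the signal is nearly constant. Lepski's method [2] and the ICI rule [3] search among nested windows. They lose a logarithmic factor against the best window, and this loss is unavoidable [2], [4], [5].

Katkovnik and Spokoiny [1] developed such a method, FLL, for exponential families. Suppose that the window $k^*$ has local sample size $N_{k^*}$ and modeling bias at most $\Delta$. Their main result [1, Theorem 6] compares the FLL estimate with the local mean $\tilde\theta_{k^*}$:
$$
\mathbf E\log\big(1+|N_{k^*}\mathcal K(\tilde\theta_{k^*},\hat\theta_{\rm FLL})/\mathfrak z_{k^*}|^r\big)\le \Delta+1+\mathrm{const}/\mathfrak z_{k^*}^r .
$$
Here $\mathcal K$ is the Kullback–Leibler divergence and $\mathfrak z_{k^*}$ is a critical value of at most logarithmic order. For images they choose a length in each of several sectors and fuse the results. They leave the theory of these star-shaped neighborhoods as an open question.

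Related work treats aggregation [6] and power moments under Gaussian noise [7], [8], again for ordered windows. Unordered families are studied for piecewise constant images in [9]. They are also studied in Gaussian white noise in [10], with a bias term that depends on the signal outside the oracle window.

We prove two main results. Theorem 2 is an oracle inequality over star-shaped neighborhoods. The user chooses a tolerance $S\le(1/2-\beta)M$, with a fixed $\beta>0$. Suppose that the signal is nearly constant on the first $m\ge3$ points of all but $s\le S$ sectors. Without knowing $m$, $s$ or these sectors, our estimate has risk of order at most $\mathfrak p/(Mm)$. Table I shows typical values of the payment $\mathfrak p$. The bound controls power moments and allows a modeling bias up to a constant times $\mathfrak z=\log(en/m)$. For $M=1$ it implies, for our estimate, an inequality of the form displayed above.

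Theorem 3 is the corresponding lower bound. It matches Theorem 2 for $\log(eM)\le m\le cn/M^2$, among estimates whose risk is $O(1/n)$ whenever all but $S$ sectors are homogeneous.

**TABLE I.** Order of $\mathfrak p$ for $\mathfrak z\le M$ and $m\ge\log(eM)$

| | Bernoulli | Every other family |
|---|---|---|
| $S\le\sqrt{M\mathfrak z}$ | $\mathfrak z$ | $\mathfrak z$ |
| $S\asymp M,\ s=0$ | $M/\log(eM/\mathfrak z)$ | $\sqrt{M\mathfrak z}$ |
| $S\asymp M,\ s=S$ | $M$ | $M/\log(eM/\mathfrak z)$ |

We treat inhomogeneous sectors as outliers, and the closest earlier results concern robust confidence intervals at a single scale. Take $M$ Gaussian observations with an unknown fraction $\sigma$ of outliers.

- For arbitrary outliers, Luo and Gao [11] found the optimal length $(\log M)^{-1/2}+(\log(1/\sigma))^{-1/2}$. Binomial and Poisson data are treated in [12].
- For shifted means, Wang, Chai and Gao [13], building on Kotekal and Gao [14], found the optimal length $M^{-1/4}+\{\sigma/\max(1,\log(eM\sigma^2))\}^{1/2}$.

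These rates treat the confidence level and the tolerated fraction as constants. Our tail test and Bernoulli lower bound adapt ideas of [11]. The disc condition, phase unwrapping and moment matching follow ideas of [13], [14]. Contaminated batches go back to [15], and joint adaptation to smoothness and contamination is studied for densities in [16].

What we add is the solution of the star-shaped problem in the above range. It needs the joint dependence on $s$, $S$ and the confidence level. It also needs a substitute for the Fourier transform that works in every non-Bernoulli family, even when the signal varies inside a sector.

Section II gives the model and Section III the procedure. The results are proved in Section IV, which also shows that fusing independently selected sectors can be inconsistent.

## II. Observations and Star-Shaped Modeling

### A. Stochastic Observations

Let $dP_\theta=\exp\{\lambda_\theta y-A(\lambda_\theta)\}\,dP$ be a nondegenerate exponential family with mean $\theta=A'(\lambda_\theta)$. We assume throughout:

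**($\Theta$)** $\Theta=[\theta_-,\theta_+]$ with $\theta_-<\theta_+$, and $\{\lambda_\theta:\theta\in\Theta\}$ lies in the interior of $\{A<\infty\}$.

The family is *binary* if its support has two points. It is then the Bernoulli family, up to an affine map.

We observe $Y_0\sim P_{f_0}$ at the point of estimation. In each sector $\gamma=1,\dots,M$ we observe $Y_{\gamma j}\sim P_{f_{\gamma j}}$, $j=1,\dots,n$, numbered by distance from that point. The observations are independent, $n\ge3$, and the signal $f$ has values in $\Theta$.

Fix $r>0$, $\beta\in(0,1/2]$ and an integer $0\le S\le(1/2-\beta)M$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on the family, $\Theta$, $r$ and $\beta$, unless stated otherwise.

### B. Modeling Bias and Payment for Adaptation

A vector $\eta\in\{0,\dots,n\}^M$ defines the star $U_\eta=\{0\}\cup\{(\gamma,j):j\le\eta_\gamma\}$. As in [1], its modeling bias is
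$$\Delta_\eta(\theta)=\sum_{i\in U_\eta}\mathcal K(f_i,\theta).$$
The star has *type* $(m,s)$ if $\eta_\gamma<m$ for at most $s$ sectors.

For $1\le m\le n$ and $0\le s\le S$, put $\mathfrak z(m)=\log(en/m)$ and
$$
\sigma=\frac sM,\quad \varepsilon=\frac SM,\quad v=\sqrt{\frac{\mathfrak z(m)}M},\quad u=\max(\sigma,v),\quad w=\max(\varepsilon,v).
$$
Thus $v\le u\le w$. Define the payment by
$$
\mathfrak p(m,s)=\begin{cases}\dfrac{Mw^2}{\min(m,L)},\quad L=\log\dfrac{ew}u,&\text{binary family},\\[3mm] \dfrac{Muw}{\min(m,L)},\quad L=\log\dfrac{eu}v,&\text{otherwise},\end{cases}
$$
and the rate by $\psi(m,s)=\mathfrak p(m,s)/(Mm)$. Then
$$
\mathfrak p(m,s)\ge\mathfrak z(m),\qquad \psi(m',s)\le(m/m')^3\psi(m,s)\quad(m'\le m).\tag{1}
$$
The first bound follows from $\log(ex)\le x$. For the second, let $x=m/m'$. Passing from $m$ to $m'$ multiplies each of $u,v,w$ by a factor in $[1,\sqrt x]$. Hence it divides $\min(m,L)$ by at most $x$.

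### C. Properties of the Exponential Family

On $\Theta$ the variances are bounded away from zero, the fourth moments are bounded, and
$$
\mathcal K(t,\theta)\asymp(t-\theta)^2\asymp(\lambda_t-\lambda_\theta)^2.\tag{2}
$$
For a fixed $p>1$ close to one, Taylor's formula gives $\log E_\theta(dP_t/dP_\theta)^p\le C(t-\theta)^2$. Put $\varrho=1-1/p$. By Hölder's inequality, for any signals $f,\bar f$ and any event $E$,
$$
\mathbf P_f(E)\le\exp\Big\{C\sum_i\mathcal K(f_i,\bar f_i)\Big\}\,\mathbf P_{\bar f}(E)^{\varrho}.\tag{3}
$$

We also use the bound of Polzehl and Spokoiny quoted in [1, Theorem 2]. If $\tilde\theta$ is a weighted mean of independent $P_\theta$ variables, with weights in $[0,1]$ summing to $N$, then
$$
\mathbf P\{N\mathcal K(\tilde\theta,\theta)>x\}\le2e^{-x}.\tag{4}
$$
Projecting $\tilde\theta$ onto $\Theta$ preserves (4).

Write $P_t^{(N)}$ for the law of the mean of $N$ independent $P_t$ variables.

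*Lemma 1:* There is $c_1\in(0,1)$ such that, for all $t,\theta\in\Theta$ and integers $1\le j\le N$, some half-line $H$ satisfies
$$
P_t^{(N)}(H)\ge c_1^j,\qquad P_\theta^{(N)}(H)\le e^{-c_1\sqrt{jN}|t-\theta|}P_t^{(N)}(H).
$$

*Proof:* Let $t\ge\theta$; the other case is symmetric. Let $\xi$ be a centered sum of $l$ independent $P_t$ variables, divided by $\sqrt l$. Then $E\xi^2\ge c$ and $E\xi^4\le C$, so
$$2E\xi_+=E|\xi|\ge(E\xi^2)^{3/2}(E\xi^4)^{-1/2}\ge c.$$
The Paley–Zygmund inequality gives $P(\xi\ge c)\ge c$.

Split the $N$ variables into $j$ groups of size at least $N/(2j)$. By independence, the half-line $H=\{\bar y:N(\bar y-t)\ge c\sqrt{jN/2}\}$ has probability at least $c^j$. On $H$, the log-likelihood ratio of $\theta$ to $t$ is
$$(\lambda_\theta-\lambda_t)N(\bar y-t)-N\mathcal K(t,\theta)\le-c\sqrt{jN}\,|t-\theta|.\qquad∎$$

The next lemma separates the two kinds of families. It fails for a binary family, where every expectation is affine in $t$.

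*Lemma 2:* For a nonbinary family there are functions $q_a$, $a\in\Theta$, such that $Q_a(t)=E_tq_a(Y)$ satisfies
$$
(t-a)^2\le Q_a(t)\le C(t-a)^2,\qquad E_tq_a^2(Y)\le C\qquad(t\in\Theta).
$$

*Proof:* Take three support points and numbers $b_1,b_2$ with $y_1<b_1<y_2<b_2<y_3$. Let $J_i$ be a compact interval that contains $y_i$ in its interior and avoids $b_1,b_2$. Then $P_a(J_i)\ge c$. Put
$$
q=p\,\frac{1_{J_1}}{P_a(J_1)}-\frac{1_{J_2}}{P_a(J_2)}+(1-p)\frac{1_{J_3}}{P_a(J_3)},
$$
with $p\in(0,1)$ chosen so that $E_a[Yq(Y)]=0$. We also have $E_aq=0$, $E_a|q|=2$ and $|q|\le C$.

Let $x=\lambda_t-\lambda_a$, and let the affine function $\ell$ interpolate $e^{xy}$ at $b_1,b_2$. Then
$$
E_tq=e^{A(\lambda_a)-A(\lambda_t)}E_a\big[q(Y)\{e^{xY}-\ell(Y)\}\big].
$$
On the $J_i$, the interpolation error equals $\tfrac12x^2e^{xy'}(y-b_1)(y-b_2)$ for some bounded $y'$. It has the sign of $q$, and its modulus is of order $x^2$. Thus $E_tq\asymp(t-a)^2$, and a constant multiple of $q$ works. ∎

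For Poisson data one can take $q_a(y)=(y-a)^2-y$. For Gaussian data of unit variance one can take $q_a(y)=(y-a)^2-1$.

## III. Local Scale Selection Algorithm

### A. Confidence Sets at One Scale

Let $K$ be the largest integer with $2^{K+1}-1\le n$. For $0\le k\le K$, put $n_k=2^k$, $I_k=\{2^k,\dots,2^{k+1}-1\}$ and $v_k=\sqrt{\mathfrak z(n_k)/M}$.

Let $\bar Y_{\gamma k}$ be the mean of $Y_{\gamma j}$ over the block $j\in I_k$, and $\tilde\theta_{\gamma k}$ its projection onto $\Theta$. Let $\hat P_k$ be the empirical law of $\bar Y_{1k},\dots,\bar Y_{Mk}$. The procedure uses two constants $D$ and $\kappa$.

The sectorial likelihood confidence sets first take a majority vote:
$$
\mathcal V_k=\{t\in\Theta:\ n_k\mathcal K(\tilde\theta_{\gamma k},t)\le D(1+v_k^2)\text{ for more than }M/2\text{ sectors}\}.
$$
For $k\ge1$ we define a compact set $\mathcal E_k\subseteq\mathcal V_k$. If $v_k\ge1$, we take $\mathcal E_k=\mathcal V_k$. Otherwise there are two cases.

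*1) Binary family:* $\mathcal E_k$ consists of the $t\in\mathcal V_k$ such that
$$
(1-\varepsilon)P_t^{(n_k)}(H)\le\hat P_k(H)+Dv_k\quad\text{for all half-lines }H.\tag{5}
$$

*2) Nonbinary family:* Let the pilot $a$ be the smallest minimizer over $t\in\mathcal V_{k-1}$ of $\sup_H|\hat P_{k-1}(H)-P_t^{(n_{k-1})}(H)|$. If $\mathcal V_{k-1}$ is empty, put $a=\theta_-$. For integers $1\le l\le\sqrt{n_k}$, put $\omega_l=\kappa l/\sqrt{n_k}$, $\tau_l=Dv_ke^{l^2}$ and
$$
W_{\gamma l}=\prod_{j\in I_k}\{1+\mathrm i\omega_l(Y_{\gamma j}-a)-\omega_l^2q_a(Y_{\gamma j})\},
$$
$$
Z_l=\frac1M\sum_\gamma W_{\gamma l}\,1\{|W_{\gamma l}|\le1/v_k\},\qquad g_l(t)=\{1+\mathrm i\omega_l(t-a)-\omega_l^2Q_a(t)\}^{n_k}.
$$
Then $\mathcal E_k$ consists of the $t\in\mathcal V_k$ that satisfy the disc condition
$$
|Z_l-(1-\varepsilon)g_l(t)|\le\varepsilon+\tau_l\quad\text{for all }l.\tag{6}
$$

### B. Intersection Across Scales

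Following the ICI principle, let $\varkappa$ be the largest $k\in\{0,\dots,K\}$ for which $\Theta\cap\mathcal E_1\cap\dots\cap\mathcal E_k$ is nonempty. The estimate $\hat\theta$ is the smallest point of this set.

### C. Choice of the Parameters

Put $B=(3r+1)/\varrho$. We fix $D$ large enough and then $\kappa\in(0,1)$ small enough, as the next proof requires. Both depend only on the family, $\Theta$, $r$ and $\beta$.

## IV. Theoretical Study

### A. Coverage and Size of the Confidence Sets

*Theorem 1:* Let $1\le k\le K$ and $s\le S$. Suppose that in $M-s$ sectors $f_{\gamma j}=\theta$ for all $j<2^{k+1}$. Then, with probability at least $1-Ce^{-B\mathfrak z(n_k)}$,
$$
\theta\in\mathcal E_k\quad\text{and}\quad\sup_{t\in\mathcal E_k}\mathcal K(t,\theta)\le C\psi(n_k,s).\tag{7}
$$

*Proof:* Call these $M-s$ sectors good. Write $N=n_k$, evaluate $\mathfrak z,u,v,w,L$ at $m=N$, and put $\ell=\min(N,L)$. For $t\in\mathcal E_k$ let $\mu=\sqrt N|t-\theta|$. Besides coverage, we must prove $\mu^2\le Cw^2/\ell$ in the binary case and $\mu^2\le Cuw/\ell$ otherwise.

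*Step 1: the vote.* If $\theta\notin\mathcal V_k$, at least $\beta M$ good sectors reject $\theta$. By (4), for large $D$ this has probability at most
$$2^M\big(2e^{-D(1+v^2)}\big)^{\beta M}\le e^{-B\mathfrak z}.$$
Two majorities share a sector. So if $\theta\in\mathcal V_k$, then (2) gives $\mu\le C(1+v)$.

If $v\ge1$, then $u=w=v$ and $\ell=1$, and the proof is complete. From now on $v<1$, so that $u,w\le1$ and $\mu\le C$.

*Step 2: empirical laws.* For $G$ i.i.d. variables, the Kolmogorov distance between the empirical and true laws exceeds $x$ with probability at most $2e^{-2Gx^2}$ [17]. Apply this to the good sectors. With probability at least $1-2e^{-D^2\mathfrak z}$, all half-lines satisfy
$$
(1-\sigma)P_\theta^{(N)}(H)-Dv\le\hat P_k(H)\le P_\theta^{(N)}(H)+\sigma+Dv.\tag{8}
$$
Steps 1 and 2 also apply to block $k-1$, where $v\le v_{k-1}\le\sqrt2v$. We take $D^2\ge B$ and work on the intersection of these four events.

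*Step 3: binary family.* The left inequality in (8) shows that $\theta$ satisfies (5). For $t\in\mathcal E_k$, the right inequality gives $(1-\varepsilon)P_t^{(N)}(H)\le P_\theta^{(N)}(H)+Cu$ for all $H$.

Take $j=\max\{1,\lfloor\ell/(2\log(e/c_1))\rfloor\}$. Then $c\ell\le j\le N$ and $c_1^{-j}\le C\sqrt{w/u}$. Lemma 1 yields
$$
1-e^{-c_1\sqrt j\,\mu}\le\varepsilon+C\sqrt{uw}.
$$
If $u$ is below a small constant, the right side is at most $\min(3/4,Cw)$, so $\mu^2\le Cw^2/\ell$. Otherwise $w^2/\ell\ge c$, and $\mu\le C$ suffices.

*Step 4: nonbinary family, coverage.* Condition on block $k-1$, which fixes $a$ and is independent of block $k$. Note that $\omega_l\le\kappa$. For small $\kappa$ and all $t\in\Theta$, Lemma 2 gives
$$
|1+\mathrm i\omega_l(t-a)-\omega_l^2Q_a(t)|^2\le1-\omega_l^2Q_a(t)+\omega_l^4Q_a(t)^2\le1.
$$
Hence $|\mathbf EW_{\gamma l}|\le1$ in every sector, whatever the signal there. In a good sector, $\mathbf EW_{\gamma l}=g_l(\theta)$. For small $\kappa$ we also have $\mathbf E|W_{\gamma l}|^2\le(1+C\omega_l^2)^N\le e^{l^2}$.

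Truncation at $1/v$ therefore changes each expectation by at most $ve^{l^2}$. Apply Bernstein's inequality to the real and imaginary parts of $Z_l$ at level $x=B\mathfrak z+l$, noting that $x/M\le(B+1)lv^2$. With probability at least $1-4e^{-x}$, each part deviates from its mean by at most
$$
\sqrt{2e^{l^2}x/M}+\frac{4x}{3vM}\le Cve^{l^2},
$$
where $C$ depends only on $B$. Take $D$ large and sum over $l$. With probability at least $1-4e^{-B\mathfrak z}$,
$$
|Z_l-(1-\sigma)g_l(\theta)|\le\sigma+\tau_l\quad\text{for all }l.\tag{9}
$$
Since $|g_l(\theta)|\le1$ and $\sigma\le\varepsilon$, it follows that $\theta$ satisfies (6).

*Step 5: the pilot.* Both $a$ and $\theta$ lie in $\mathcal V_{k-1}$, so $\sqrt N|a-\theta|\le C$. By (8) for block $k-1$ and the definition of $a$,
$$\sup_H|P_a^{(N/2)}(H)-P_\theta^{(N/2)}(H)|\le Cu.$$
By Lemma 1 with $j=1$, the left side is at least $c\sqrt N|a-\theta|$. Thus $\sqrt N|a-\theta|\le Cu$. None of these constants depends on $\kappa$.

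*Step 6: nonbinary family, size.* For $t'\in\Theta$ and $\delta=t'-a$, the number $1+\mathrm i\omega_l\delta-\omega_l^2Q_a(t')$ has modulus in $[1-C\omega_l^2\delta^2,1]$. Its argument differs from $\omega_l\delta$ by at most $C\omega_l^3|\delta|^3$. Let $\Phi_l(t')$ be $N$ times this argument, and put $\phi_l=|\Phi_l(t)-\Phi_l(\theta)|$. Step 5 and $\mu\le C$ give
$$
1-|g_l(t)|\le C\kappa^2,\qquad1-|g_l(\theta)|\le C\kappa^2u,\qquad|\phi_l-\kappa l\mu|\le C\kappa^3(\mu+u),
$$
with $C$ independent of $\kappa$. Fix $\kappa$ so small that the first two bounds are at most $\beta$ and $\beta u/2$, respectively, and
$$
|\phi_l-\kappa l\mu|\le\kappa(\mu+u)/2\le\beta/4.\tag{10}
$$
Put $x_l=(1-\varepsilon)|g_l(t)|\in[1/2,1-\varepsilon]$ and $y=1-\sigma\ge1/2+\beta$. Combining (6) and (9), we get
$$
|x_le^{\mathrm i\phi_l}-y|\le\varepsilon+\sigma+e_l,\qquad e_l=2\tau_l+\beta u/2.\tag{11}
$$

Let $J$ be the largest $l\le\sqrt N$ with $\tau_l\le\beta u/4$, or $J=1$ if there is none. In both cases $e_J\le Cu$. Moreover, either $(J+1)^2>N$ or $(J+1)^2>\log(\beta u/(4Dv))$. Since $J\ge1$, this gives $J^2\ge c\ell$.

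We claim that $\kappa J\mu\le\pi$. For $J=1$ this follows from (10). Suppose that $J>1$ and the claim fails. The numbers $\kappa l\mu$ increase in steps of at most $\beta/2$, so (10) gives $|\phi_l-\pi|\le\beta$ for some $l\le J$. The left side of (11) is then at least $x_l+y-\beta\ge1$. The right side is at most $1-\beta$, because $e_l\le\beta$. This contradiction proves the claim.

Thus $\phi_J\le4$, and $\sin(\phi_J/2)\ge c\phi_J$. We have
$$|x_Je^{\mathrm i\phi_J}-y|^2=(y-x_J)^2+4x_Jy\sin^2(\phi_J/2),$$
with $y-x_J\ge\varepsilon-\sigma\ge0$ and $4x_Jy\ge1$. So (11) implies
$$
c\phi_J^2\le(2\sigma+e_J)(2\varepsilon+e_J)\le Cuw.
$$
Finally, (10) gives $\kappa J\mu\le2\phi_J+\kappa u\le C\sqrt{uw}$. Hence $\mu^2\le Cuw/\ell$. ∎

### B. Oracle Result

The main result holds for all stars simultaneously, with one estimate $\hat\theta$. It assumes nothing about the signal outside the star, except that its values lie in $\Theta$.

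*Theorem 2:* Assume ($\Theta$), $M\le n$ and $S\le(1/2-\beta)M$. Let $\eta$ have type $(m,s)$ with $3\le m\le n$ and $s\le S$. If $\theta\in\Theta$ and $\Delta_\eta(\theta)\le\Delta$, then
$$
\mathbf E_f\left|\frac{Mm\,\mathcal K(\hat\theta,\theta)}{\mathfrak p(m,s)}\right|^r\le C\big(1+e^{C\Delta-\mathfrak z(m)}\big).\tag{12}
$$

*Proof:* Let $\bar f$ equal $\theta$ on $U_\eta$ and $f$ elsewhere. Let $k^*\ge1$ be the largest $k$ with $2^{k+1}-1\le m$, so that $n_{k^*}>m/4$. For $1\le k\le k^*$, let $\Omega_k$ be the event (7). Theorem 1 applies to $\bar f$, and (3) gives
$$
\mathbf P_f(\Omega_k^c)\le C\exp\{C\Delta-(3r+1)\mathfrak z(n_k)\}.
$$

On $\Omega_1\cap\dots\cap\Omega_k$, the sets $\mathcal E_1,\dots,\mathcal E_k$ all contain $\theta$. Hence $\varkappa\ge k$ and $\hat\theta\in\mathcal E_k$. Put $X=\mathcal K(\hat\theta,\theta)/\psi(m,s)$. Using (1), we obtain three cases.

- If $\Omega_1,\dots,\Omega_{k^*}$ all occur, then $X\le C$.
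- If the first failure is at $k\ge2$, then $X\le C(m/n_{k-1})^3\le Ce^{3\mathfrak z(n_k)}$.
- If $\Omega_1$ fails, then $X\le CMm\le Cn^2\le Ce^{3\mathfrak z(n_1)}$, because the loss is bounded.

Therefore
$$
\mathbf E_fX^r\le C+Ce^{C\Delta}\sum_{k=1}^{k^*}e^{-\mathfrak z(n_k)}.
$$
The sum equals $\sum_k n_k/(en)$, which is at most $m/(en)=e^{-\mathfrak z(m)}$. ∎

For a direct comparison with [1], we also bound the distance to the oracle estimate.

*Corollary:* In Theorem 2, suppose also that $m=\max_\gamma\eta_\gamma$. Let $\tilde\theta$ be a weighted mean over $U_\eta$, with fixed weights in $[0,1]$ summing to $N>0$. Then $\xi=N\mathcal K(\tilde\theta,\hat\theta)/\mathfrak p(m,s)$ satisfies
$$
\mathbf E_f\xi^r\le C\big(1+e^{C\Delta-\mathfrak z(m)}\big),\qquad\mathbf E_f\log(1+\xi^r/C)\le\Delta+1.
$$

*Proof:* For $t\in\Theta$ we have the identity
$$\mathcal K(\tilde\theta,t)=\mathcal K(\tilde\theta,\theta)+\mathcal K(\theta,t)+(\lambda_\theta-\lambda_t)(\tilde\theta-\theta).$$
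Convex duality gives $x(\tilde\theta-\theta)\le\mathcal K(\tilde\theta,\theta)+Cx^2$ for $|x|\le c$. Take $x$ to be a small multiple of $\lambda_\theta-\lambda_t$. This yields $\mathcal K(\tilde\theta,t)\le C\mathcal K(\tilde\theta,\theta)+C\mathcal K(t,\theta)$. Since $N\le2Mm$,
$$\xi\le CN\mathcal K(\tilde\theta,\theta)/\mathfrak z(m)+CX.$$

By (3) and (4), $\mathbf P_f\{N\mathcal K(\tilde\theta,\theta)>x\}\le2e^{C\Delta-\varrho x}$. So the $r$th moment of $N\mathcal K(\tilde\theta,\theta)$ is at most $C(1+\Delta)^r$. The first assertion follows, because $(1+\Delta)/\mathfrak z(m)\le2+(\Delta-\mathfrak z(m))_+$.

Applied to $\bar f$, the first assertion gives $\mathbf E_{\bar f}\xi^r\le C$. The second now follows from the lemma in [1, Section VI-B], which states that $\mathbf E_f\log(1+Z)\le\mathcal K(\mathbf P_f,\mathbf P_{\bar f})+\mathbf E_{\bar f}Z$ for $Z\ge0$. ∎

For $M=1$ we have $\mathfrak p=\log(en/m)$, and the second assertion has the form of [1, Theorem 6]. The first assertion replaces the logarithmic moment by a power moment. It also stays bounded for $\Delta\le c\,\mathfrak z(m)$.

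This range of $\Delta$ matters for rates. Fix $M$, and suppose that $|f_{\gamma j}-f_0|=O((j/n)^b)$ in all but $S$ sectors, for some $b>0$. Take $m$ to be a small multiple of $(n^{2b}\log n)^{1/(2b+1)}$. Then (12) gives the usual pointwise adaptive rate $(\log n/n)^{2b/(2b+1)}$ for $\mathcal K(\hat\theta,f_0)$.

### C. Lower Bound

Let $\mathcal F(m,s)$ be the set of signals that equal $f_0$ on some star of type $(m,s)$. For an arbitrary estimate $\check\theta$ with values in $\Theta$, put
$$
\mathcal R(m,s)=\sup_{f\in\mathcal F(m,s)}\big\{\mathbf E_f\,\mathcal K(\check\theta,f_0)^r\big\}^{1/r}.
$$
The next result is a constrained risk bound in the tradition of [2], [4].

*Theorem 3:* Let $\alpha>0$, $1\le m\le n$ and $s\le S$. For a nonbinary family, assume also that $m\ge L$. Then every estimate satisfies
$$
\mathcal R(m,s)+(n/m)^\alpha\,\mathcal R(n,S)\ge c\min\{1,\psi(m,s)\},\tag{13}
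$$
where $c$ may depend on $\alpha$.

*Proof:* Let $\zeta>0$ be small. The constants in (a)–(c) below do not depend on $\zeta$. For a law $\nu$ on $\Theta^m$, let $P_\nu$ be the law of $m$ observations whose parameter vector is drawn from $\nu$. We construct $\theta_0,\theta_1\in\Theta$ and laws $\nu_0,\nu_1$ with three properties:

(a) Outside the constant vector $\theta_0$, the law $\nu_0$ has mass at most $6\zeta\sigma$. Outside the constant vector $\theta_1$, the law $\nu_1$ has mass at most $6\zeta\varepsilon\,1\{\varepsilon>v\}$.

(b) $\mathcal K(P_{\nu_0},P_{\nu_1})\le C\zeta^2v^2$.

(c) $(\theta_0-\theta_1)^2\asymp\zeta^2\min\{1,\psi(m,s)\}$.

*Step 1: these properties imply (13).* Define two priors, indexed by $i=0,1$. Put $f_0=\theta_i$, draw the first $m$ parameters of each sector independently from $\nu_i$, and set all other parameters to $\theta_1$. Let $\mathbf P_i$ be the resulting laws of the data, and write $\mathfrak z=\mathfrak z(m)$. By (b) and (c), $\mathcal K(\mathbf P_0,\mathbf P_1)\le C\zeta^2\mathfrak z$.

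By Markov's inequality, prior 0 has mass at most $6\zeta$ outside $\mathcal F(m,s)$. If $\varepsilon\le v$, prior 1 is supported on $\mathcal F(n,S)$. Otherwise $S\ge M\varepsilon^2>\mathfrak z$, and its mass outside that class is at most $\binom MS(6\zeta\varepsilon)^S\le(6e\zeta)^{\mathfrak z}$.

Suppose that the left side of (13) is at most $\zeta(\theta_0-\theta_1)^2$. Let $E$ be the event that $\check\theta$ is closer to $\theta_0$ than to $\theta_1$. For small $\zeta$, Markov's inequality gives
$$
\mathbf P_0(E^c)\le(C\zeta)^r+6\zeta\le\tfrac12,
$$
$$
\mathbf P_1(E)\le(C\zeta)^r(m/n)^{\alpha r}+(6e\zeta)^{\mathfrak z}\le\tfrac14e^{-\alpha r\mathfrak z}.
$$
Then
$$\mathcal K(\mathbf P_0,\mathbf P_1)\ge\mathbf P_0(E)\log\frac1{\mathbf P_1(E)}-\log2\ge\frac{\alpha r\mathfrak z}2 .$$
For small $\zeta$ this is a contradiction. So (13) follows from (c).

*Step 2: the case $\varepsilon\le v$.* Here $\psi=v^2/m$. Take point masses at two constant vectors with $(\theta_0-\theta_1)^2=\zeta^2\min(1,\psi)$.

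In the remaining steps, $v\le u\le w=\varepsilon\le1/2$ and $\psi\le1$.

*Step 3: binary family.* Put $p=\zeta\varepsilon$ and $\mu=p/(4\sqrt{\min(m,L)})$. Identify $\{\theta_-,\theta_+\}^m$ with the sign vectors $(\xi_1,\dots,\xi_m)$. Let $\Pi_0$ be the uniform law, and let $\Pi_1$ have density $R=\prod_j(1+2\mu\xi_j/\sqrt m)$ with respect to $\Pi_0$. Since $P_\theta$ is affine in $\theta$, we have $P_{\Pi_i}=P_{\theta_i}^{\otimes m}$, where
$$
\theta_0=(\theta_-+\theta_+)/2,\qquad\theta_1=\theta_0+(\theta_+-\theta_-)\mu/\sqrt m.
$$
This gives (c).

Let $g=((1-p)R-1)_+$ and $\Xi=m^{-1/2}\sum_j\xi_j$, so that $g\le(e^{2\mu\Xi-p}-1)_+$. If $m\le L$, then $g=0$. Otherwise use $(e^x-1)_+\le e^{yx}/y$ with $y=2L/p\ge1$, together with $Ee^{x\Xi}\le e^{x^2/2}$. This gives
$$
\int g^2d\Pi_0\le y^{-2}e^{8y^2\mu^2-2yp}=y^{-2}e^{-2L}\le(\zeta u)^2.
$$
Put $\bar g=\int g\,d\Pi_0\le\zeta u$ and $d\Pi=(1+g)\,d\Pi_0/(1+\bar g)$. Then $\Pi$ is a probability law, and
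$$
\Pi\ge(1-\zeta u)\Pi_0,\qquad\Pi\ge(1-2\zeta\varepsilon)\Pi_1.
$$

Obtain $\nu_1$ from $\Pi$ by replacing the component $(1-2\zeta\varepsilon)\Pi_1$ by an atom of equal mass at the constant vector $\theta_1$. Then $P_{\nu_1}=P_\Pi$.

If $\sigma>v$, obtain $\nu_0$ in the same way from the component $(1-\zeta\sigma)\Pi_0$ and $\theta_0$. The divergence in (b) is then zero. If $\sigma\le v$, let $\nu_0$ be the point mass at the constant vector $\theta_0$. Then $u=v$, and
$$
\mathcal K(P_{\nu_0},P_{\nu_1})\le\chi^2(\Pi_0,\Pi)=\int\frac{(g-\bar g)^2}{(1+g)(1+\bar g)}\,d\Pi_0\le\zeta^2v^2.
$$
In both cases (a) and (b) hold.

*Step 4: nonbinary family.* Let $\theta_1$ be the midpoint of $\Theta$, and $\lambda=\lambda_{\theta_1}$. For a small constant $c_2$, put
$$
\rho=c_2\sqrt L,\qquad h=\frac\rho{8L},\qquad b=\frac h2\sqrt{\frac u\varepsilon},\qquad\mu=\zeta\varepsilon b.
$$
Then $\mu\le b\le h/2$ and $4\mu b=\zeta uh^2$.

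For complex $|x|\le\rho$, let $y=(x-\mu)/\sqrt m$. Since $L\le m$, we have $|y|\le2c_2$. With $\bar Y$ the mean of the $m$ observations, set
$$
F(x)=\exp\{m[y\bar Y-A(\lambda+y)+A(\lambda)]\}.
$$
The function $A$ is holomorphic near $\lambda$. Hence, for small $c_2$,
$$
\log E_{\theta_1}|F(x)|^2=m[A(\lambda+2\operatorname{Re}y)+A(\lambda)-2\operatorname{Re}A(\lambda+y)]\le Cm|y|^2\le2L.\tag{14}
$$
A real $x$ will stand for the constant vector with natural parameter $\lambda+y$, which lies in $\Theta^m$ for small $c_2$. Its likelihood ratio against $\theta_1$ is $F(x)$. Thus $x=\mu$ stands for $\theta_1$. Let $\theta_0$ correspond to $x=0$. Since $\mu^2\asymp\zeta^2u\varepsilon/L$, property (c) holds.

Put $J=0$ if $\sigma\le v$, and $J=\lceil L\rceil$ otherwise. Define
$$
T(x)=\prod_{j=1}^J\Big(1-\frac{x^2}{j^2h^2}\Big),\qquad V(x)=x(x-\mu)(x+b)T(x).
$$
The zeros of $V$ are simple and lie in $[-\rho/4,\rho/4]$. Give each zero $x$ the weight $d_x=\mu b/V'(x)$. These weights are the residues of $\mu b/V$, so they sum to zero. Since $T\ge1/2$ on $[-h/2,h/2]$,
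$$
d_0=-1,\qquad d_\mu>0,\qquad0<d_{-b}\le2\zeta\varepsilon.
$$
At $x=\pm jh$ we have
$$|xT'(x)|=\frac{(J+j)!\,(J-j)!}{(J!)^2}\ge1,\qquad |(x-\mu)(x+b)|\ge\frac{j^2h^2}4.$$
So $|d_{\pm jh}|\le\zeta u/j^2$, and these absolute values sum to at most $4\zeta u$.

Let $\nu_0$ and $\nu_1$ be the negative and positive parts of the signed measure $\sum_xd_x\delta_x$, divided by their common mass, which is at least one. Then (a) holds, since $u=\sigma$ whenever $J>0$.

By the residue theorem,
$$
\sum_xd_xF(x)=\frac{\mu b}{2\pi\mathrm i}\oint_{|x|=\rho}\frac{F(x)}{V(x)}\,dx.
$$
On the contour, $|V(x)|\ge15^J\rho^3/4$. By (14), the norm of this sum in $L^2(P_{\theta_1}^{\otimes m})$ is at most
$$
4\mu b\rho^{-2}e^L15^{-J}\le\zeta ue^L15^{-J}\le e\zeta v.
$$
For the last inequality, either $J=0$, $L=1$ and $u=v$, or $J\ge L$ and $ue^{-L}\le v$.

The density of $P_{\nu_1}$ with respect to $P_{\theta_1}^{\otimes m}$ is at least $\nu_1\{\mu\}\ge1/2$. Hence $\chi^2(P_{\nu_0},P_{\nu_1})\le2e^2\zeta^2v^2$, which proves (b). ∎

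The condition $m\ge L$ holds if $m\ge\log(eM)$ or $s\le\sqrt{M\mathfrak z(m)}$.

To compare the two bounds, note that the loss is bounded. So by Theorem 2 our estimate has $\mathcal R(m,s)\le C\min\{1,\psi(m,s)\}$ for $m\ge3$, and in particular $\mathcal R(n,S)\le C/n$.

Conversely, consider any estimate with $\mathcal R(n,S)\le C'/n$. Take $\alpha=1/2$ in (13), and use $\min(1,\psi)\ge1/(Mm)$. For all $s\le S$,
$$
\mathcal R(m,s)\ge c\min\{1,\psi(m,s)\}\qquad\text{whenever }\log(eM)\le m\le c'n/M^2,
$$
where $c'$ also depends on $C'$. Thus the order of our risk cannot be improved at any single pair $(m,s)$ in this range. Taking $m=n$ and $s=S$ in (13) shows in addition that $\hat\theta$ is minimax up to a constant on $\mathcal F(n,S)$.

### D. The Majority Condition and Sectorwise Fusion

Our last result explains why we require a majority of homogeneous sectors and why we change the estimate. With binary weights, the fused estimate of [1] has the form
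$$
\hat\theta_{\rm fus}=\sum_\gamma\Big(Y_0+\sum_{j\le\hat\eta_\gamma}Y_{\gamma j}\Big)\Big/\sum_\gamma(1+\hat\eta_\gamma),
$$
where $\hat\eta_\gamma$ depends only on $Y_0$ and sector $\gamma$.

*Theorem 4:* (i) If $s\ge M/2$, then $\mathcal R(n,s)\ge c$ for every estimate and every $n$.

(ii) Fix $M\ge3$, $p>0$ and $\theta\ne\theta'$ in $\Theta$. Suppose that, under the constant signal $\theta'$, we have $\mathbf P(\hat\eta_1\ge pn)\ge p$ for all $n$. Let $f$ equal $\theta'$ in sector 1 and $\theta$ elsewhere. Then $\hat\theta_{\rm fus}$ does not converge to $f_0=\theta$ in probability.

*Proof:* (i) Put $\theta_-$ in $\lceil M/2\rceil$ sectors and $\theta_+$ in the others. Both choices $f_0=\theta_\pm$ give signals in $\mathcal F(n,s)$. They differ at one point, so by (3) every test between them has an error probability of at least $c$.

(ii) On the data used by $\hat\eta_1$, the signal $f$ differs from $\theta'$ at one point. By (3), $\mathbf P_f(\hat\eta_1\ge pn)$ is bounded away from zero. By Kolmogorov's maximal inequality, the centered partial sums in all sectors are uniformly $O_P(\sqrt n)$. The denominator of $\hat\theta_{\rm fus}$ is at most $M(n+1)$. Hence, for large $n$, we have $|\hat\theta_{\rm fus}-\theta|\ge p|\theta'-\theta|/(2M)$ with probability bounded away from zero. ∎

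For the signal in (ii), Theorem 2 with $S=1$ gives risk $O(1/(Mn))$.

## V. Conclusion

The oracle theory of [1] extends to star-shaped neighborhoods in which a clear majority of the sectors is homogeneous, provided the sectors are combined before the scale is selected. The payment stays logarithmic while the tolerance is at most $\sqrt{M\mathfrak z}$ sectors. Beyond that, its order depends on the family only through whether the family is binary.

We have not optimized the constants or treated tolerances $S/M\to1/2$. We also do not claim optimality at every pair $(m,s)$ outside the range given after Theorem 3.

## References

[1] V. Katkovnik and V. Spokoiny, "Spatially adaptive estimation via fitted local likelihood techniques," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[2] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, vol. 35, 1990.

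[3] A. Goldenshluger and A. Nemirovski, "On spatial adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[4] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Ann. Statist.*, vol. 24, 1996.

[5] O. Lepski and V. Spokoiny, "Optimal pointwise adaptive methods in nonparametric estimation," *Ann. Statist.*, vol. 25, 1997.

[6] D. Belomestny and V. Spokoiny, "Spatial aggregation of local likelihood estimates with applications to classification," *Ann. Statist.*, vol. 35, 2007.

[7] V. Spokoiny and C. Vial, "Parameter tuning in pointwise adaptation using a propagation approach," *Ann. Statist.*, vol. 37, 2009.

[8] N. Serdyukova, "Spatial adaptation in heteroscedastic regression: Propagation approach," arXiv:0912.4489.

[9] J. Polzehl and V. Spokoiny, "Image denoising: Pointwise adaptive approach," *Ann. Statist.*, vol. 31, 2003.

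[10] A. Goldenshluger and O. Lepski, "Universal pointwise selection rule in multivariate function estimation," *Bernoulli*, vol. 14, 2008.

[11] Y. Luo and C. Gao, "Adaptive robust confidence intervals," arXiv:2410.22647.

[12] M. Cho, Y. Luo, and C. Gao, "Robust confidence intervals for a binomial proportion: Local optimality and adaptivity," arXiv:2509.05568.

[13] Q. Wang, S. Chai, and C. Gao, "Adaptive confidence intervals in Efron's Gaussian two-groups model," arXiv:2604.26992.

[14] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," *IEEE Trans. Inf. Theory*, 2025.

[15] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *Proc. ITCS*, 2018.

[16] H. Liu and C. Gao, "Density estimation with contaminated data: Minimax rates and theory of adaptation," arXiv:1712.07801.

[17] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.
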